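# TWO-SNAPSHOT ESTIMATION FOR TIME-DEPENDENT PARTICLE SYSTEMS WITH FINITE-RANGE INTERACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ particles on the real line with unit diffusion coefficient and drift $\alpha(t)x-\int\Phi(t,x-y)\mu(dy)$, observed with their labels at times $0$ and $T$ only. The interaction is bounded and has finite range. The initial positions are i.i.d., with an unknown Lipschitz density lying between two Gaussian curves. Suppose that $\Phi(t,x)=\beta(t)\phi(x)$, with $\phi\neq0$, $\beta$ continuous and positive, and $\beta(0)=1$. We prove that the limiting law of the two snapshots determines $\phi$ and the whole functions $\alpha,\beta$ on $[0,T]$. This is false for linear interaction. If moreover $\alpha,\beta$ are $s$-Hölder, $\beta$ is bounded away from zero, and $\phi$ satisfies a sign condition at the edge of its support, the minimax rate for $\alpha$ and $\beta$ is exactly $(\log N)^{-s}$. It is reached by explicit estimators which do not use $\phi$ and adapt to $s$ in any bounded range. For a general $s$-Hölder kernel $\Phi(t,x)$ and a known $s$-Hölder $\alpha$, the minimax rate is $(\log\log N/\log N)^s$, and continuous observation does not improve it.

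**Keywords and phrases:** Interacting particle systems, fixed sampling interval, identifiability, minimax rates, adaptive estimation.

## 1. Introduction

Mean-field particle systems model populations in which each individual reacts to the distribution of all the others (see Sznitman, 1991). The interaction often has finite range, as in bounded confidence models of opinion formation (Hegselmann and Krause, 2002). Inference for mean-field systems goes back to Kasonga (1990). From continuous observations, Della Maestra and Hoffmann (2022) estimate the drift nonparametrically and obtain a consistent estimator of the interaction. Belomestny *et al.* (2024) reach fast rates for the interaction in a weak norm and prove a logarithmic lower bound in $\mathbb L^2$. Parametric models are estimated from discrete data by Amorino *et al.* (2022), with a vanishing sampling step, and by Pavliotis and Zanoni (2021), over a long horizon. Belomestny *et al.* (2021) use one observation of a time-homogeneous system close to equilibrium.

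We consider the time-dependent system

$$dX_i(t)=\Big\{\alpha(t)X_i(t)-\frac1N\sum_{j=1}^N\Phi\big(t,X_i(t)-X_j(t)\big)\Big\}dt+dW_i(t),\qquad i=1,\dots,N.\tag{1}$$

The $W_i$ are independent Brownian motions, independent of the $X_i(0)$, which are i.i.d. with density $f$. The horizon $T$ is fixed and $N\to\infty$. The main case is

$$\Phi(t,x)=\beta(t)\phi(x).\tag{2}$$

For $\phi(x)=x$, Comte and Genon-Catalot (2022) build adaptive estimators of $\alpha$ and $\alpha-\beta$ from a continuous record. Among the problems raised in their conclusion are discrete observation, possibly with a fixed step, and the case of a known nonlinear $\phi$.

In their linear model, the first problem has a negative answer for a fixed step. The empirical mean and the deviations from it are Ornstein–Uhlenbeck processes with coefficients $\alpha$ and $\alpha-\beta$. Hence the transition of the system between two observation times depends on $(\alpha,\beta)$ through four numbers only. This suggests that what happens between observation times cannot be recovered. We show that it can when the interaction has finite range.

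Our data are the pairs $(X_i(0),X_i(T))$, $i\le N$. We assume that $\Phi$ is bounded with finite range, and that $f$ is Lipschitz with two-sided Gaussian bounds. Neither $T$ nor $\Phi$ needs to be small. The results are as follows.

1. We describe exactly what the limiting law of the data determines. In case (2), it determines $\alpha$, $\beta$ and $\phi$, provided that $\phi\ne0$ and that $\beta$ is continuous, vanishes on no interval and is normalised by $\beta(0)=1$ (Theorem 1).
2. Let $\alpha,\beta$ be $s$-Hölder, with $\beta$ bounded away from zero, and let $\phi$ satisfy the edge condition [H3]. We estimate $\alpha$ and $\beta$ uniformly on $[0,T]$ at the rate $(\log N)^{-s}$, without knowing $\phi$ or $f$ (Theorem 2). No estimator does better from any fixed finite set of observation times, even when $\phi$ and $f$ are known (Theorem 3).
3. For an arbitrary $s$-Hölder kernel $\Phi(t,x)$ and a known $s$-Hölder $\alpha$, two snapshots give the rate $(\log\log N/\log N)^s$. This is also the minimax rate under continuous observation (Theorem 4).

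The method uses the particles that start at a distance $c\sqrt{\log N}$ from the bulk. Their number is a positive power of $N$, and the force on them is a negative power of $N$. Their response is therefore linear in $\Phi$ up to a polynomially small relative error. A weighted average of their displacements then yields a Fourier transform of the interaction in time, up to frequencies of order $\log N$.

Nonparametric estimation at a fixed sampling step is classical for ergodic time-homogeneous diffusions (Gobet *et al.*, 2004). It relies there on a spectral decomposition, which is not available here. The closest analytic work concerns the initial-to-final inverse problem of Caro and Ruiz (2023); see also Cañizares and Zacharopoulos (2026) on stability. Alberola *et al.* (2026) prove that the initial-to-final map of the linear heat equation, in dimension at least two, determines a time-dependent potential with super-exponential decay. We share with these works the use of complex exponential test functions. Our problem is nonlinear, one-dimensional and statistical, and our proofs do not use their results. We know of no earlier minimax result on recovering time-dependent coefficients of (1) between two fixed observation times. Other borrowed ideas are credited where they occur.

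Section 2 gives the assumptions, the basic formula and identifiability. Section 3 treats the estimation of $(\alpha,\beta)$ and Section 4 that of $\Phi$. Section 5 discusses the limits of the results, and Section 6 contains the proofs.

## 2. Assumptions and preliminary properties

Fix $K\ge3$. We use the following assumptions.

**[H1]** The density $f$ is $K$-Lipschitz and $K^{-1}e^{-Kx^2}\le f(x)\le Ke^{-x^2/K}$.

**[H2]** The functions $\alpha,\Phi$ are Borel, $|\alpha|\le K$, $|\Phi|\le K^2$, and $\Phi(t,x)=0$ for $|x|>K$.

**[H3]** The function $\phi$ is Borel, bounded by $K$ and zero outside $[-K,K]$. The right endpoint $R$ of its essential support is positive, and $\phi\ge0$ or $\phi\le0$ on some interval $(R-\epsilon,R)$.

For example, the discontinuous bounded confidence kernel $\phi(x)=x\mathbf 1_{|x|\le R}$, $0<R\le K$, satisfies [H3].

We write $\|\cdot\|$ for the $\mathbb L^2$-norm and $\|\cdot\|_{C^s}$ for the Hölder norm of order $s>0$. In this norm, the derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. The positive constants $c,C$ may change from line to line. Unless otherwise stated, they depend on $K$ and $T$ only.

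### 2.1. Mean-field limit and change of clock

The limit of (1) is

$$dX(t)=\{\alpha(t)X(t)-(\Phi(t,\cdot)*\mu_t)(X(t))\}dt+dW(t),\qquad \mu_t=\mathcal L(X(t)),\quad \mu_0(dx)=f(x)dx.\tag{3}$$

Set

$$A(t)=\int_0^t\alpha,\qquad \tau(t)=\int_0^te^{-2A},\qquad a=e^{A(T)},\qquad S=\tau(T).$$

For $u=\tau(t)$, set

$$r(u)=e^{-A(t)},\qquad G(u,z)=\frac1{r(u)}\Phi\Big(t,\frac z{r(u)}\Big),\qquad Z_u=r(u)X(t).$$

Then $(X(0),X(T))=(Z_0,aZ_S)$ and, for a Brownian motion $B$,

$$dZ_u=b(u,Z_u)du+dB_u,\qquad b(u,z)=-\mathbb E\,G(u,z-Z_u).\tag{4}$$

The original clock is recovered from $r$ through

$$\tau^{-1}(u)=\int_0^ur^{-2},\qquad \alpha=-(rr')\circ\tau.\tag{5}$$

System (1) has a unique weak solution by Girsanov's theorem. A McKean–Vlasov equation with unit diffusion coefficient and bounded Borel interaction kernel also has a unique weak solution (Lacker, 2018). This applies to (4), and hence to (3).

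Let $\mathbb P$ be the law of (1), and let $\mathbb Q$ be the law of $N$ independent copies of (3). Let $\Pi$ be the law of $(X(0),X(T))$ in (3), and let $\Pi_N$ be the empirical law of the observed pairs. Define

$$\Omega_N=\Big\{\Big|\int g\,d(\Pi_N-\Pi)\Big|\le N^{-1/5}\big(\|g\|_\infty+\mathrm{Lip}(g)\big)\text{ for all bounded Lipschitz }g\Big\}.$$

**Lemma 1.** (i) *Let $\alpha$ and $\Phi$ be bounded. For every event $E$, we have $\mathbb P(E)\le C\,\mathbb Q(E)^c$ and $\mathbb Q(E)\le C\,\mathbb P(E)^c$, where $c,C$ depend only on $T$ and $\|\Phi\|_\infty$.*

(ii) *Under [H1]–[H2], $\mathbb P(\Omega_N^c)\le CN^{-c}$.*

Part (i) follows the change of measure argument of Lacker (2018) and Della Maestra and Hoffmann (2022).

### 2.2. A Fourier formula in the tail

Let $\mathbb E_x$ refer to the diffusion with the deterministic drift $b$ of (4), started at $x$. This is a version of the conditional expectation given $Z_0=x$. Set

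$$M(\xi)=\int e^{\xi x}f(x)dx,\qquad \mathcal G(\xi,\omega)=\int_0^S\!\!\int G(u,z)\,e^{\xi z-i\omega u}\,dz\,du.$$

**Proposition 1.** *Assume [H1]–[H2].*

(i) *For $x\ge0$, $\;|\mathbb E_x(Z_S-x)|+|\mathbb E_x(Z_S-x)^2-S|\le Ce^{-cx^2}$.*

(ii) *There are positive constants $D,\varepsilon_0,\xi_*,c$ with the following property. Let $\xi\ge\xi_*$, $|\eta|\le\varepsilon_0\xi$ and $\zeta=\xi+i\eta$. Let $w$ be Borel with $\mathbf 1_{[0,D\xi]}\le w\le\mathbf 1_{[-1,\infty)}$. Then*

$$\Big|\frac1{\zeta M(\xi)}\int w(x)e^{\xi x}\,\mathbb E_x\Big[1-e^{\zeta(Z_S-x)-\zeta^2S/2}\Big]dx-\mathcal G(\xi,\xi\eta)\Big|\le e^{-c\xi^2}.\tag{6}$$

The unobserved laws $\mu_t$ do not appear in the leading term $\mathcal G$. The formula reaches time frequencies of order $\xi^2$, with an error that is exponentially small in $\xi^2$.

### 2.3. Identifiability

**Theorem 1.** (i) *Two triples $(f,\alpha,\Phi)$ satisfying [H1]–[H2] give the same law $\Pi$ if and only if they have the same $f$, $a$, $S$ and, almost everywhere, the same $G$. In particular, if $\alpha$ is known, $\Pi$ determines $\Phi$ almost everywhere.*

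(ii) *Restrict the model to (2), where $\phi$ is not almost everywhere zero, $\beta$ is continuous, $\beta(0)=1$, and $\{\beta=0\}$ has empty interior. Then $\Pi$ determines $\beta$, and it determines $\alpha$ and $\phi$ almost everywhere.*

An arbitrarily small perturbation also makes the linear model identifiable.

**Corollary 1.** *In (3), let $\Phi(t,x)=\beta(t)(x+\phi_0(x))$, where $\phi_0$ is Borel, odd, bounded, compactly supported and not almost everywhere zero. Assume [H1], that $\alpha$ is bounded, and that $\beta$ is as in Theorem 1(ii). Then $\Pi$ determines $\alpha$, $\beta$ and $\phi_0$ almost everywhere.*

## 3. Estimation of $(\alpha(t),\beta(t))$

### 3.1. The empirical transform

For a small constant $\kappa>0$, set

$$\rho=2e^{KT},\qquad \ell=\kappa\sqrt{\log N},\qquad \lambda=\kappa^3\sqrt{\log N},\qquad m=\kappa\lambda^2=\kappa^7\log N.$$

Write $x_i=X_i(0)$, and let $y_i$ be the point of $[-\sqrt{\log N},\sqrt{\log N}]$ nearest to $X_i(T)$. With $h=N^{-1/15}$, put

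$$w_0(x)=(1-|x-\ell|)_+,\qquad w(x)=(1-\mathrm{dist}(x,[0,\ell]))_+,\qquad \widehat f(x)=\frac1{Nh}\sum_{i}\Big(1-\frac{|x-x_i|}h\Big)_+.$$

Proposition 1 suggests the estimators

$$\widehat a=\frac{\sum_iw_0(x_i)y_i}{\sum_iw_0(x_i)x_i},\qquad \widehat S=\frac{\sum_iw_0(x_i)(y_i/\widehat a-x_i)^2}{\sum_iw_0(x_i)}$$

and, with $\zeta=\xi+i\omega/\xi$,

$$\widehat{\mathcal G}(\xi,\omega)=\frac{\sum_jw(x_j)e^{\xi x_j}\widehat f(x_j)^{-1}\big\{1-\exp\big(\zeta(y_j/\widehat a-x_j)-\zeta^2\widehat S/2\big)\big\}}{\zeta\sum_jw(x_j)e^{\xi x_j}}.\tag{7}$$

Here and below, an estimator is set to zero whenever its definition fails. For large $N$, this does not happen on $\Omega_N$.

**Proposition 2.** *Assume [H1]–[H2]. There is $\kappa_0=\kappa_0(K,T)>0$ such that, for $\kappa\le\kappa_0$ and $N\ge N_0(K,T,\kappa)$, on $\Omega_N$,*

$$|\widehat a-a|+|\widehat S-S|+\sup_{\lambda/\rho\le\xi\le2\rho\lambda,\ |\omega|\le m}|\widehat{\mathcal G}(\xi,\omega)-\mathcal G(\xi,\omega)|\le e^{-2m}.$$

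### 3.2. Adaptive estimators

We invert the transform with band-limited local polynomial kernels.

**Lemma 2.** *Fix an integer $k\ge0$. For every interval $I$, every $m>0$ with $m|I|\ge2$ and every $u\in I$, there is an explicit real function $\Lambda_u$ on $\mathbb R$ such that*

$$\int_I\Lambda_u(v)(v-u)^jdv=\mathbf 1_{j=0}\quad(0\le j\le k),\qquad |\Lambda_u(v)|\le Cm\,e^{-|m(v-u)|^{2/3}},$$

*and $\Lambda_u(v)=\int_{-m}^m\Lambda_u^*(\omega)e^{-i\omega v}d\omega$ with $|\Lambda_u^*|\le C$. The constant $C$ depends only on $k$.*

Fix a maximal regularity $s^*$ and an integer $k\ge3s^*+2$. With $I=[0,\widehat S]$, set

$$\widehat g_\xi(u)=\mathrm{Re}\int_{-m}^m\Lambda_u^*(\omega)\widehat{\mathcal G}(\xi,\omega)d\omega,\qquad \widehat H_\xi(u)=\log\Big|\frac{\widehat g_{2\xi}(u)}{\widehat g_\xi(u)}\Big|.$$

In case (2), $\widehat g_\xi$ estimates

$$g_\xi(u)=\int G(u,z)e^{\xi z}dz=\bar\beta(u)F(\xi r(u)),\qquad \bar\beta=\beta\circ\tau^{-1},\quad F(y)=\int e^{yx}\phi(x)dx.\tag{8}$$

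The ratio in $\widehat H$ removes $\bar\beta$. The slice $u=0$, where $r=\bar\beta=1$, supplies the unknown function $F$. We therefore let $\widehat r(u)$ be the smallest minimiser of

$$q\mapsto|\widehat H_\lambda(u)-\widehat H_{\lambda q}(0)|,\qquad q\in[1/\rho,\rho].$$

Let $\partial_m\widehat r(u)$ be the derivative at $u$ of the polynomial interpolating $\widehat r$ at the points $u\pm j/m$, $0\le j\le k$. The sign is $+$ if $u\le\widehat S/2$ and $-$ otherwise. Following (5) and (8), set

$$\widehat\tau(t)=\sup\Big\{u\in[0,\widehat S]:\int_0^u\widehat r^{\,-2}\le t\Big\}$$

and, with $u=\widehat\tau(t)$,

$$\widehat\alpha(t)=-\widehat r(u)\,\partial_m\widehat r(u),\qquad \widehat\beta(t)=\frac{\widehat g_\lambda(u)}{\widehat g_{\lambda\widehat r(u)}(0)}.$$

Both are truncated to $[-K,K]$. They depend only on the data and on $K,T,\kappa,k$. Define

$$\Theta_s=\{(\alpha,\beta):\ \|\alpha\|_{C^s}\le K,\ \|\beta\|_{C^s}\le K,\ \beta\ge1/K,\ \beta(0)=1\}.$$

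**Theorem 2.** *Consider (1)–(2) with $\phi$ satisfying [H3], and let $\kappa\le\kappa_0$. For every $s\in(0,s^*]$ there is $C=C(K,T,\kappa,k,s,\phi)$ such that, for all $N\ge3$ and all $f$ satisfying [H1],*

$$\sup_{(\alpha,\beta)\in\Theta_s}\mathbb E\big(\|\widehat\alpha-\alpha\|_\infty^2+\|\widehat\beta-\beta\|_\infty^2\big)\le C(\log N)^{-2s}.$$

Although $\widehat\alpha$ involves a differentiation, it has the same rate as $\widehat\beta$. The reason is that the leading smoothing bias of $\bar\beta$ also cancels in $\widehat H$.

### 3.3. Lower bound

A single gap at the end of the record already forces this rate.

**Theorem 3.** *Consider (1)–(2), where $\phi$ is any known bounded Borel function and $f$ is known and satisfies [H1]. Fix $s>0$ and $t_0\in[0,T)$. Suppose that all particles are observed continuously on $[0,t_0]$ and at time $T$. Then*

$$\liminf_{N\to\infty}\ (\log N)^{2s}\inf_{\widetilde\alpha}\sup_{(\alpha,\beta)\in\Theta_s}\mathbb E\|\widetilde\alpha-\alpha\|^2>0,$$

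*where the infimum is over all estimators. The same holds for $\beta$.*

Thus, under [H1] and [H3], the minimax rate over $\Theta_s$ is $(\log N)^{-s}$ for every fixed finite set of observation times containing $0$ and $T$.

The proof hides the phase of an oscillation. Let $\Delta=T-t_0$ and

$$\Psi(\sigma)=\log\frac\sigma{1-\sigma},\qquad \varrho(\sigma)=(\sigma(1-\sigma))^{\lceil s\rceil+1}.$$

Define

$$h_\theta(t_0+\Delta\sigma)=\varepsilon\varrho(\sigma)\cos(\omega\Psi(\sigma)-\theta),\qquad0<\sigma<1,$$

and $h_\theta=0$ elsewhere. Let $\Pi^\theta$ be the law of $(X(t_0),X(T))$ in (2)–(3) when $\alpha=h_\theta$ and $\beta=1+h_\theta$.

**Proposition 3.** *Let $f,\phi$ be as in Theorem 3. There are positive constants $\Delta_0,\omega_0,c,C$, depending only on $K,T,\|\phi\|_\infty$, such that*

$$\|\Pi^0-\Pi^\pi\|_{TV}\le Ce^{-c\omega}\qquad\text{for }\Delta\le\Delta_0,\ 0<\varepsilon\le1,\ \omega\ge\omega_0.$$

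This is an exponential averaging estimate in the spirit of Neishtadt (1984). We prove it with a variant of the parameter trick used for time analyticity of parabolic equations (Angenent, 1990).

## 4. Estimation of the interaction kernel

We now drop the product form (2). Let $\mathcal F_s$ be the set of triples $(f,\alpha,\Phi)$ satisfying [H1]–[H2] with $\|\alpha\|_{C^s}\le K$ and $\|\Phi\|_{C^s([0,T]\times\mathbb R)}\le K$.

Set $n=\lfloor m/\log m\rfloor$ and $p=\kappa n$. Let $L_0,\dots,L_n$ be the Lagrange polynomials of the nodes $\xi_j=\lambda+j/n$, $0\le j\le n$. Let $\Gamma_z$ be the kernel of Lemma 2 for the interval $\mathbb R$, with $p$ in place of $m$. We extrapolate from real to imaginary $\xi$ by setting

$$\widehat G(u,z)=\mathrm{Re}\int_{-p}^p\int_{-m}^m\Gamma_z^*(\theta)\Lambda_u^*(\omega)\sum_{j=0}^nL_j(-i\theta)\,\widehat{\mathcal G}(\xi_j,\omega)\,d\omega\,d\theta.$$

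Put $\widehat\phi=\widehat G(0,\cdot)$. When $\alpha$ is known, we build $\Lambda_u$ on $I=[0,S]$ and put

$$\widehat\Phi(t,x)=e^{-A(t)}\widehat G(\tau(t),e^{-A(t)}x).$$

Both estimators are truncated to $[-K,K]$ and set to zero for $|x|>K$.

**Theorem 4.** (i) *For $\kappa$ small enough, depending on $K$ and $T$, and for $s\in(0,s^*]$, there is $C=C(K,T,\kappa,k,s)$ such that, for $N\ge3$,*

$$\sup_{\mathcal F_s}\mathbb E\big(\|\widehat\phi-\Phi(0,\cdot)\|_\infty^2+\|\widehat\Phi-\Phi\|_\infty^2\big)\le C\Big(\frac{\log\log N}{\log N}\Big)^{2s}.$$

*The estimator $\widehat\Phi$ uses $\alpha$, whereas $\widehat\phi$ does not.*

(ii) *Let $f$ be standard Gaussian, let $\alpha$ be known and bounded, and suppose that (1) is observed continuously on $[0,T]$. Let $\Phi(t,x)=\phi(x)$ range over the odd functions supported in $[-1,1]$ with $\|\phi\|_{C^s}\le1$. Then*

$$\liminf_{N\to\infty}\Big(\frac{\log N}{\log\log N}\Big)^{2s}\inf_{\widetilde\phi}\sup_\phi\mathbb E\|\widetilde\phi-\phi\|^2>0.$$

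So the full trajectories give no better minimax rate for the kernel than their endpoints do. In case (2) with $\beta(0)=1$, $\widehat\phi$ estimates $\phi$ without knowledge of $\alpha$ or $\beta$. Polynomial extrapolation of a transform, and the same rate, occur in the deconvolution of compactly supported densities (Meister, 2007).

## 5. Concluding remarks

For finite-range interaction, under the assumptions above, the fixed-step problem of Comte and Genon-Catalot has a positive answer with an exact rate, even when $\phi$ is unknown. Two snapshots resolve time at the scale $1/\log N$.

The results are asymptotic. The value of $\kappa_0$ given by the proof is very small, and we make no claim about performance for moderate $N$. The upper bounds use the particle labels, the finite range and the Gaussian bounds on $f$. We have not treated unlabelled data, general long-range kernels, or the transition to polynomial rates for $(\alpha,\beta)$ as the sampling step tends to zero.

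## 6. Proofs

Under [H2], the quantities $a$, $S$ and $r$ are bounded above and away from zero. Moreover $|G|\le C$, and $G(u,z)=0$ for $|z|>K\rho$.

### 6.1. Proof of Lemma 1

(i) Set

$$e_i(t)=(\Phi(t,\cdot)*\mu_t)(X_i(t))-\frac1N\sum_j\Phi(t,X_i(t)-X_j(t)).$$

Under $\mathbb Q$, Hoeffding's inequality conditionally on $X_i(t)$ gives $\mathbb E_{\mathbb Q}\exp(c_0Ne_i^2(t))\le C$ for some $c_0>0$. The term $j=i$ contributes only $O(1/N)$ to $e_i$.

Let $t_j=jT/J$, with $J$ fixed so that $T/J\le c_0/6$. By Jensen's inequality, $V_j=\sum_i\int_{t_{j-1}}^{t_j}e_i^2dt$ satisfies $\mathbb E_{\mathbb Q}e^{6V_j}\le C$.

Let $\mathbb Q_j$ be the law of the system which follows the independent dynamics up to $t_j$ and (1) afterwards. Then $\mathbb Q_0=\mathbb P$ and $\mathbb Q_J=\mathbb Q$. By Girsanov's theorem,

$$\mathcal E_j:=\frac{d\mathbb Q_{j-1}}{d\mathbb Q_j}=\exp\Big(\sum_i\int_{t_{j-1}}^{t_j}e_i\,dW_i-\frac{V_j}2\Big).$$

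This variable depends only on the paths up to $t_j$, where $\mathbb Q_j$ and $\mathbb Q$ agree. For $q\in\{2,-1\}$, the Cauchy–Schwarz inequality gives

$$\mathbb E_{\mathbb Q_j}\mathcal E_j^q\le\big(\mathbb E_{\mathbb Q}e^{(2q^2-q)V_j}\big)^{1/2}\le C.$$

A second application gives $\mathbb Q_{j-1}(E)\le C\,\mathbb Q_j(E)^{1/2}$ and $\mathbb Q_j(E)\le C\,\mathbb Q_{j-1}(E)^{1/2}$. Iterating proves (i).

(ii) Partition $\mathbb R^2$ into squares $U$ of side $N^{-1/4}$, with centres $z_U$. The law $\Pi$ has a bounded fourth moment. The Cauchy–Schwarz inequality with weights $(1+|z_U|)^4$ thus gives $\sum_U\Pi(U)^{1/2}\le CN^{1/4}$. If $\|g\|_\infty+\mathrm{Lip}(g)\le1$, then

$$\Big|\int g\,d(\Pi_N-\Pi)\Big|\le CN^{-1/4}+\sum_U|\Pi_N(U)-\Pi(U)|.$$

The right side has $\mathbb Q$-expectation at most $CN^{-1/4}$. Hence $\mathbb Q(\Omega_N^c)\le CN^{-1/20}$, and (i) applies. □

### 6.2. Proof of Proposition 1

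**Step 1: the drift in the tail.** Write $Z_u=Z_0+B_u+I_u$, where $I_u=\int_0^ub(v,Z_v)dv$ and $|I_u|\le C$. By [H1], $Z_u$ is sub-Gaussian uniformly in $u$. The finite range then gives

$$|b(u,z)|\le C\,\mathbb P(|Z_u-z|\le K\rho)\le Ce^{-c_1z^2}\tag{9}$$

for some $c_1>0$. For $x\ge0$, splitting according to whether $\sup_u|B_u|\le x/2$ yields

$$\mathbb E_xI_S^2+\int_0^S\mathbb E\,b^2(u,x+B_u)du\le Ce^{-cx^2}.$$

The bound on the first term proves (i). The second term is twice the Kullback divergence of the law of $x+B$ from that of $Z$ started at $x$. By Pinsker's inequality,

$$\|\mathcal L_x(Z_u)-\mathcal L(x+B_u)\|_{TV}\le Ce^{-cx^2},\qquad x\ge0,\ u\le S.\tag{10}$$

**Step 2: the Laplace transform of $Z_u$.** From now on $\xi$ is large. Set $\delta=1/(16K)$. The lower bound in [H1] gives

$$M(\xi)\ge c\,e^{\xi^2/(4K)}\ge e^{3\delta\xi^2}.\tag{11}$$

Fix $u$, and let $\mathbb P^\xi$ be the probability with density $e^{\xi(Z_0+B_u)-\xi^2u/2}/M(\xi)$. By (11), $\mathbb P^\xi(Z_0\le2\delta\xi)\le e^{-\delta\xi^2}$. Under $\mathbb P^\xi$, the process $B$ has drift $\xi>0$ on $[0,u]$, so

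$$\mathbb P^\xi\Big(\min_{v\le u}B_v\le-\delta\xi\Big)\le2e^{-\delta^2\xi^2/(2S)}.$$

Outside these two events, $Z_v\ge\delta\xi-C$ on $[0,u]$, and (9) gives $|I_u|\le Ce^{-c\xi^2}$. On these events we use $|I_u|\le C$. Therefore

$$\frac{\mathbb Ee^{\xi Z_u}}{M(\xi)e^{\xi^2u/2}}=\mathbb E^\xi e^{\xi I_u}=1+O(e^{-c\xi^2}).\tag{12}$$

**Step 3: the weighted drift.** Set

$$\bar b(u,z)=\frac{e^{\xi z-\xi^2u/2}\,b(u,z)}{M(\xi)},\qquad g_\xi(u)=\int G(u,z)e^{\xi z}dz.$$

We have $e^{\xi z}b(u,z)=-\mathbb E\big[G(u,z-Z_u)e^{\xi(z-Z_u)}e^{\xi Z_u}\big]$. Since $G$ is bounded with bounded support, (12) implies

$$|\bar b(u,z)|\le e^{C\xi},\qquad\int\bar b(u,z)dz=-g_\xi(u)+O(e^{-c\xi^2}).\tag{13}$$

By (9) and (11), we also have $|\bar b(u,z)|\le C\exp(\xi z-c_1z^2-3\delta\xi^2)$. Take $D=3\delta+2/c_1$ and $\mathcal I=[2\delta\xi,(D-\delta)\xi]$. Then

$$|\bar b(u,z)|\le Ce^{-\delta\xi^2-c_1z^2/2}\qquad\text{for }z\notin\mathcal I.\tag{14}$$

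**Step 4: replacement by Brownian motion.** We claim that, uniformly in $u\le S$ and $\eta\in\mathbb R$,

$$\int w(x)\,\mathbb E_x\big[\bar b(u,Z_u)e^{i\eta(Z_u-x)}\big]dx=-e^{-\eta^2u/2}g_\xi(u)+O(e^{-c\xi^2}).\tag{15}$$

For $x\in[-1,\delta\xi]$, (13) and (14) give

$$\mathbb E_x|\bar b(u,Z_u)|\le Ce^{-\delta\xi^2}+e^{C\xi}\,\mathbb P(B_u\ge\delta\xi-C).$$

This part of the integral is therefore $O(e^{-c\xi^2})$. For $x\ge\delta\xi$, we replace $Z_u$ by $x+B_u$. By (10) and (13), the total cost is at most $Ce^{C\xi}\int_{\delta\xi}^\infty e^{-cx^2}dx$. Finally, $w=1$ on $[\delta\xi,D\xi]$, and

$$\int_{x\notin[\delta\xi,D\xi]}\mathbb E|\bar b(u,x+B_u)|dx\le\int_{\mathcal I^c}|\bar b(u,z)|dz+|\mathcal I|e^{C\xi}\,\mathbb P(|B_u|\ge\delta\xi)=O(e^{-c\xi^2}).$$

Up to $O(e^{-c\xi^2})$, the left side of (15) thus equals

$$\int_{\mathbb R}\mathbb E\big[\bar b(u,x+B_u)e^{i\eta B_u}\big]dx=e^{-\eta^2u/2}\int\bar b(u,z)dz.$$

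Now (13) gives (15).

**Step 5: conclusion.** We apply Itô's formula to $e^{\zeta(Z_u-x)-\zeta^2u/2}$. The stochastic integral is a martingale because $b$ is bounded. This gives

$$\frac{e^{\xi x}}{\zeta M(\xi)}\mathbb E_x\big[1-e^{\zeta(Z_S-x)-\zeta^2S/2}\big]=-\int_0^Se^{\eta^2u/2-i\xi\eta u}\,\mathbb E_x\big[\bar b(u,Z_u)e^{i\eta(Z_u-x)}\big]du.$$

Integrate against $w$ and use (15). The result is $\mathcal G(\xi,\xi\eta)+O(e^{\eta^2S/2-c\xi^2})$. Taking $\varepsilon_0$ small proves (6). □

### 6.3. Proofs of Theorem 1 and Corollary 1

(i) Sufficiency follows from uniqueness in (4). Indeed, $Z_u$ has a density, so changing $G$ on a null set has no effect.

Conversely, suppose that two triples give the same $\Pi$. They have the same $f$ and, for almost every $x$, the same conditional law of $aZ_S$ given $Z_0=x$. Letting $x\to\infty$ in Proposition 1(i) shows that they have the same $a$ and $S$.

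Fix $\omega\in\mathbb R$, and apply (6) with $\eta=\omega/\xi$. The difference $d(\xi)$ of the two functions $\mathcal G(\cdot,\omega)$ is then $O(e^{-c\xi^2})$ as $\xi\to+\infty$. It is also entire, of exponential type, and bounded on the imaginary axis by some $C_0$.

For every $q>0$, the function $e^{q\xi}d(\xi)$ is bounded on the positive real axis and on the imaginary axis. We apply the Phragmén–Lindelöf principle first in the two quadrants, then in the right half-plane. It shows that this function is bounded there by $C_0$. Letting $q\to\infty$ gives $d=0$. The two functions $G$ therefore have the same Fourier transform.

(ii) By (i), (8) and continuity in $u$, the function $\xi\mapsto\bar\beta(u)F(\xi r(u))$ is determined for every $u$. At $u=0$ it equals $F$, so $\phi$ is determined.

On the dense set where $\bar\beta(u)\ne0$, it is the Laplace transform of a function with essential support $r(u)\,\mathrm{supp}\,\phi$. This determines $r$ on that set, hence everywhere by continuity. Then (5) gives $\tau$ and $\alpha$, and (8) gives $\beta$.

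For Corollary 1, the oddness of $\phi_0$ gives $\frac d{dt}\mathbb EX(t)=\alpha(t)\mathbb EX(t)$. Hence $X(t)-\mathbb EX(t)$ solves (3) with coefficients $\alpha-\beta$ and $\beta\phi_0$. Its two-time law is determined by $\Pi$, and [H1]–[H2] hold for it with a larger $K$. Part (ii) applies. □

### 6.4. Proof of Proposition 2

We work on $\Omega_N$, with $N$ large. In this proof the constants in the exponents do not depend on $\kappa$. Powers of $\log N$ are absorbed into $N^{C\kappa^3}$.

**Preliminary bounds.** By [H1] and the definition of $\Omega_N$,

$$\|\widehat f-f\|_\infty\le Kh+2h^{-2}N^{-1/5}\le CN^{-1/15}.$$

On $[-1,\ell+1]$, the function $1/f$ and its Lipschitz constant are at most $N^{C\kappa^2}$. For $x$ in this interval and $\kappa$ small,

$$\mathbb P_x\big(|aZ_S|>\sqrt{\log N}\big)\le N^{-c}.\tag{16}$$

**The estimators $\widehat a$ and $\widehat S$.** We have $\int w_0f\ge N^{-C\kappa^2}$. Replacing $\Pi_N$ by $\Pi$ in these two ratios thus costs $N^{C\kappa^2-1/5}$. By (16), removing the truncation of the second coordinate costs $N^{-c}$. Proposition 1(i), used for $x\ge\ell-1$, then gives first for $\widehat a$ and next for $\widehat S$

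$$|\widehat a-a|+|\widehat S-S|\le N^{-c\kappa^2}.\tag{17}$$

**The numerator of (7).** Let $\xi,\omega$ be in the stated range, and set $\eta=\omega/\xi$. For small $\kappa$,

$$|\eta|\le\kappa\rho^2\xi\le\varepsilon_0\xi,\qquad \ell\ge(D\vee2K)\xi.$$

Consider the function

$$(x,y,a',S')\mapsto e^{\xi x}\big\{1-\exp(\zeta(y/a'-x)-\zeta^2S'/2)\big\}$$

for $x\in[-1,\ell+1]$, $|y|\le\sqrt{\log N}$ and $(a',S')$ near $(a,S)$. This function and its first derivatives are bounded by $N^{C\kappa^3}$. In the numerator of (7), divided by $N$, we make four successive replacements.

1. Replace $\widehat f$ by $f$. This costs $N^{C\kappa^2-1/15}$.
2. Replace $\Pi_N$ by $\Pi$. This costs $N^{C\kappa^2-1/5}$. The test function is random, but the bound defining $\Omega_N$ holds for all test functions at once.
3. Replace $(\widehat a,\widehat S)$ by $(a,S)$. The weight $1/f$ now cancels the density of the first coordinate, so by (17) this costs only $N^{C\kappa^3-c\kappa^2}$.
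4. Remove the truncation. By (16) and the Cauchy–Schwarz inequality, this costs $N^{C\kappa^3-c}$.

We arrive at the integral in (6). For small $\kappa$, the total error is at most $N^{-c\kappa^2}$.

**The denominator of (7).** Since $\ell\ge2K\xi$, [H1] gives $\int(1-w)e^{\xi x}f\,dx\le C$. By (11),

$$\frac1N\sum_jw(x_j)e^{\xi x_j}=M(\xi)+O(1)=M(\xi)\big(1+O(e^{-3\delta\xi^2})\big).$$

As $|\mathcal G|\le e^{C\xi}$ and $\xi\ge\lambda/\rho$, (6) yields $|\widehat{\mathcal G}-\mathcal G|\le N^{-c\kappa^6}$. Since $e^{-2m}=N^{-2\kappa^7}$, the result follows for small $\kappa$. □

### 6.5. Proof of Lemma 2

Following the classical construction of Ingham (1934), let

$$\chi(x)=\prod_{j\ge1}\Big(\frac{\sin a_jx}{a_jx}\Big)^2,\qquad a_j=j^{-4/3}/8.$$

This function is even, continuous and nonnegative, with $\chi(0)=1$. Its Fourier transform is supported in $[-1,1]$, because $2\sum_ja_j\le1$. Every factor with $a_j|x|\ge2$ is at most $1/4$, so $\chi(x)\le Ce^{-c|x|^{3/4}}$.

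Take $\Lambda_u(v)=m\,(P\chi)(m(v-u))$, where $P$ is a polynomial of degree at most $k$. The moment conditions form a linear system for its coefficients, with matrix

$$\Big(\int_{m(I-u)}x^{j+j'}\chi(x)dx\Big)_{0\le j,j'\le k}.$$

The interval $m(I-u)$ contains $(0,1)$ or $(-1,0)$. The smallest eigenvalue of this matrix is therefore bounded below, and the coefficients of $P$ are bounded. This gives the decay bound and the bound on $\Lambda_u^*$. Multiplication by $P$ does not enlarge the Fourier support. □

### 6.6. Proof of Theorem 2

Constants may now depend on $\kappa,k,s,\phi$. By truncation and Lemma 1(ii), it suffices to bound the errors by $Cm^{-s}$ on $\Omega_N$, for large $N$.

The functions $r$ and $\bar\beta$ are bounded in $C^{s+1}$ and $C^s$ respectively. If $\widehat S>S$, we extend them to $[0,\widehat S]$ by their Taylor polynomials at $S$. These bounds persist, as do $r\in[1/\rho,\rho]$ and $\bar\beta\ge1/(2K)$.

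**Step 1: the function $F$.** By [H3], for each small $\epsilon>0$ we have $|F(y)|\ge c_\epsilon e^{(R-\epsilon)y}$ for large $y$. The part $x<R-2\epsilon$ of the integral defining $F^{(j)}(y)$ is $O(e^{(R-2\epsilon)y})$, and $\phi$ has one sign on the remaining part. Hence, as $y\to+\infty$,

$$|F(y)|\to\infty,\qquad F^{(j)}(y)/F(y)\to R^j.\tag{18}$$

It follows that $|F^{(j)}(y')|\le C_j|F(y)|e^{C|y-y'|}$ for all large $y,y'$. Moreover, the function $H(y)=\log(F(2y)/F(y))$ satisfies $H'(y)\to R>0$.

**Step 2: the leading bias does not depend on $\xi$.** Set $\beta_m(u)=\int_0^{\widehat S}\Lambda_u(v)\bar\beta(v)dv$. By Lemma 2, $\beta_m=\bar\beta+O(m^{-s})$. We show that

$$\widehat g_\xi(u)=F(\xi r(u))\big\{\beta_m(u)+O(\lambda m^{-s-1})\big\},\tag{19}$$

uniformly in $u\in[0,\widehat S]$ and $\xi\in[\lambda/\rho,2\rho\lambda]$.

Proposition 2 and Lemma 2 give

$$\widehat g_\xi(u)=\int_0^{\widehat S}\Lambda_u(v)\bar\beta(v)F(\xi r(v))dv+O(me^{C\lambda-2m}).$$

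The error term includes the change of the upper limit from $S$ to $\widehat S$. It is negligible, since $\lambda=\sqrt{m/\kappa}$ and $|F(\xi r(u))|\ge1$.

Let $J=\lceil2s\rceil+1$. By Step 1 and Taylor's formula,

$$\frac{F(\xi r(v))}{F(\xi r(u))}=1+\sum_{j=1}^Jc_j\xi^j(r(v)-r(u))^j+O\big((\lambda|v-u|)^{J+1}e^{C\lambda|v-u|}\big),$$

where the $c_j$ are bounded and do not depend on $v$.

Since $|v-u|\le C$, we have $\lambda|v-u|\le C|m(v-u)|^{1/2}$. The decay of $\Lambda_u$ thus absorbs the exponential factor. The remainder contributes $O((\lambda/m)^{J+1})=O(m^{-s-1})$.

For $1\le j\le J$, expand $\bar\beta$ and $r$ at $u$. This writes $\bar\beta(v)(r(v)-r(u))^j$ as a polynomial in $v-u$ plus $O(|v-u|^{s+j})$. The polynomial has no constant term. Moving its higher terms into the remainder, we may take its degree to be less than $s+j\le k$. It is then annihilated by $\Lambda_u$. So the $j$-th term contributes $O(\lambda^jm^{-s-j})=O(\lambda m^{-s-1})$. This proves (19).

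**Step 3: recovery of $r$.** As $\beta_m$ is bounded away from zero, (19) gives

$$\widehat H_\xi(u)=H(\xi r(u))+O(\lambda m^{-s-1}),\qquad\lambda/\rho\le\xi\le\rho\lambda.$$

Recall that $r(0)=1$. Comparing the minimiser $\widehat r(u)$ with the candidate $q=r(u)$, we obtain

$$|H(\lambda r(u))-H(\lambda\widehat r(u))|\le C\lambda m^{-s-1}.$$

Since $H'\ge R/2$ in the relevant range,

$$\sup_{u\le\widehat S}|\widehat r(u)-r(u)|\le Cm^{-s-1}.\tag{20}$$

**Step 4: recovery of $\alpha$ and $\beta$.** By (18) and (20), $F(\lambda r(u))/F(\lambda\widehat r(u))=1+O(\lambda m^{-s-1})$. With (19) and $\bar\beta(0)=1$, this gives

$$\widehat g_\lambda(u)/\widehat g_{\lambda\widehat r(u)}(0)=\bar\beta(u)+O(m^{-s}).$$

The rule $\partial_m$ has coefficients of order $m$ and is exact on polynomials of degree at most $k$. By (20) and $r\in C^{s+1}$,

$$\widehat r\,\partial_m\widehat r=rr'+O(m^{-s}).$$

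Finally, (5), (20) and Proposition 2 give $\|\widehat\tau-\tau\|_\infty\le Cm^{-s-1}$. Both $\bar\beta$ and $rr'$ are Hölder of order $s\wedge1$. Composing with $\widehat\tau$ instead of $\tau$ therefore costs $O(m^{-(s+1)(s\wedge1)})=O(m^{-s})$. □

### 6.7. Proof of Proposition 3

Constants may depend on $\|\phi\|_\infty$, but not on $\Delta$, $\varepsilon$ or $\omega$.

**Step 1: a change of phase is a change of clock.** For $\sigma\in[0,1]$, set

$$\psi_y(\sigma)=\frac{e^y\sigma}{1-\sigma+e^y\sigma}.$$

For real $y$, this is an increasing bijection of $[0,1]$, and $\Psi\circ\psi_y=\Psi+y$. Hence

$$h_{\omega y}(t_0+\Delta\psi_y(\sigma))=\varepsilon\varrho(\psi_y(\sigma))\cos(\omega\Psi(\sigma))=:v_y(\sigma).$$

The variable $y$ has left the oscillating factor. There is an absolute constant $y_0>0$ such that, on the complex disc $|y|<y_0$, both $\psi_y'(\sigma)$ and $v_y(\sigma)$ are holomorphic in $y$, with

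$$|\psi_y'-1|\le1/20,\qquad|v_y|\le1/2.$$

**Step 2: the complex Ornstein–Uhlenbeck kernel.** For $0\le\sigma'<\sigma\le1$, put $\vartheta=\Delta(\sigma-\sigma')$ and

$$d_y(\sigma',\sigma)=\exp\Big(\Delta\int_{\sigma'}^\sigma\psi_y'v_y\Big),\qquad V_y(\sigma',\sigma)=\Delta\int_{\sigma'}^\sigma\psi_y'(u)\,d_y(u,\sigma)^2du,$$

$$\mathsf p_y(\sigma',z;\sigma,x)=(2\pi V_y)^{-1/2}\exp\big(-(x-d_yz)^2/(2V_y)\big).$$

For small $\Delta$, we have $|d_y-1|\le\vartheta$ and $|V_y-\vartheta|\le\vartheta/10$. Write $x-d_yz=(x-z)-(d_y-1)z$. Young's inequality gives

$$\mathrm{Re}\,\frac{(x-d_yz)^2}{2V_y}\ge\frac{(x-z)^2}{4\vartheta}-C\vartheta z^2.$$

Consequently,

$$|\mathsf p_y|+\sqrt\vartheta\,|\partial_z\mathsf p_y|\le C\vartheta^{-1/2}\exp\Big(-\frac{(x-z)^2}{8\vartheta}+C\vartheta z^2\Big).\tag{21}$$

Gaussian integration then yields, for $0\le\gamma\le1$ and $\Delta\le1/16$,

$$\int\big(|\mathsf p_y|+\sqrt\vartheta\,|\partial_z\mathsf p_y|\big)e^{\gamma x^2}dx\le C_1e^{(\gamma+C_1\vartheta)z^2}.\tag{22}$$

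**Step 3: the nonlinear equation.** Let $\nu$ be the law of $X(t_0)$, which does not depend on the phase. There is $\gamma_0\in(0,1]$ such that $\int e^{\gamma_0x^2}\nu(dx)\le C$, uniformly in $t_0$.

For real $y$ and phase $\theta=\omega y$, let $q_\sigma(x_0,\cdot)$ be the density of $X(t_0+\Delta\psi_y(\sigma))$ given $X(t_0)=x_0$. Set $\bar q_\sigma=\int q_\sigma(x_0,\cdot)\nu(dx_0)$. Duhamel's formula reads

$$\begin{aligned}q_\sigma(x_0,x)={}&\mathsf p_y(0,x_0;\sigma,x)\\&-\Delta\int_0^\sigma\psi_y'(\sigma')(1+v_y(\sigma'))\int\partial_z\mathsf p_y(\sigma',z;\sigma,x)\,(\phi*\bar q_{\sigma'})(z)\,q_{\sigma'}(x_0,z)\,dz\,d\sigma'.\end{aligned}\tag{23}$$

We solve (23) for complex $y$. Take $\Delta\le\gamma_0/C_1$, and use the norm

$$\|q\|_*=\sup_{0<\sigma\le1}\iint|q_\sigma(x_0,x)|\,e^{(\gamma_0-C_1\Delta\sigma)x^2}dx\,\nu(dx_0).$$

Equation (23) has the form $q=q^0+\mathcal B(q,q)$, with $\mathcal B$ bilinear. We have $\|\phi*\bar q_\sigma\|_\infty\le\|\phi\|_\infty\|q\|_*$. Together with (22), this gives

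$$\|q^0\|_*\le C,\qquad\|\mathcal B(q,\tilde q)\|_*\le C\sqrt\Delta\,\|q\|_*\|\tilde q\|_*.$$

For small $\Delta$, the Picard iterates therefore converge, uniformly in $|y|<y_0$, to a solution $q^y$ with $\|q^y\|_*\le C$.

For real $y$, we have $\int|\partial_z\mathsf p_y|dx\le C\vartheta^{-1/2}$. The bilinear bound then also holds without the weight. Applied to the difference of two solutions, it shows for small $\Delta$ that $q^y$ is the true conditional density.

**Step 4: periodicity.** Fix a Borel function $g$ with $|g|\le1$, and set

$$E(y)=\iint g(x_0,x)\,q_1^y(x_0,x)\,dx\,\nu(dx_0).$$

For each Picard iterate, the corresponding quantity is a finite sum of multiple integrals. Their integrands are holomorphic in $y$. By (21) and the Gaussian integration in (22), they are dominated by integrable functions free of $y$. Thus $E$ is holomorphic on $|y|<y_0$, and $|E|\le C$.

For real $y$, $E(y)=\int g\,d\Pi^{\omega y}$, which has period $2\pi/\omega$. For large $\omega$, the identity theorem extends $E$ to a periodic holomorphic function, bounded by $C$ on the strip $|\mathrm{Im}\,y|\le y_0/2$. By shifting the contour, its $j$-th Fourier coefficient is at most $Ce^{-|j|\omega y_0/2}$. Therefore

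$$|E(0)-E(\pi/\omega)|\le Ce^{-\omega y_0/2},$$

uniformly in $g$. □

### 6.8. Proof of Theorem 3

Increasing $t_0$ adds observations, so we may fix $\Delta\le\Delta_0$. Constants may now depend on $\Delta$, $s$ and $\phi$.

For $j\le\lceil s\rceil$, the derivative $h_\theta^{(j)}$ is continuous on $[0,T]$ and is $O(\varepsilon\omega^j)$. Indeed, each differentiation costs at most a factor $C\omega/(\sigma(1-\sigma))$, and $\varrho$ compensates for the singularity. By interpolation, $\|h_\theta\|_{C^s}\le C\varepsilon\omega^s$.

Take $\varepsilon=c\,\omega^{-s}$ with $c$ small. Then $(h_\theta,1+h_\theta)\in\Theta_s$. By the Riemann–Lebesgue lemma, for large $\omega$,

$$\|h_0-h_\pi\|^2=4\|h_0\|^2\ge c\,\omega^{-2s}.$$

Let $\mathbb P_\theta,\mathbb Q_\theta$ be the laws $\mathbb P,\mathbb Q$ for these parameters. The two hypotheses $\theta=0,\pi$ agree on $[0,t_0]$. By the Markov property, the laws of the observations under $\mathbb Q_0$ and $\mathbb Q_\pi$ are at total variation distance at most $N\|\Pi^0-\Pi^\pi\|_{TV}$. By Proposition 3, this is at most $1/2$ for $\omega=C\log N$ with $C$ large.

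Given an estimator $\widetilde\alpha$, let $E=\{\|\widetilde\alpha-h_0\|\ge\|\widetilde\alpha-h_\pi\|\}$. Then $\mathbb Q_0(E)\vee\mathbb Q_\pi(E^c)\ge1/4$. Lemma 1(i) gives $\mathbb P_0(E)\vee\mathbb P_\pi(E^c)\ge c$. Under one of the two hypotheses, the risk is thus at least $c\,\omega^{-2s}$. The same argument applies to $\widetilde\beta-1$. □

### 6.9. Proof of Theorem 4

(i) As before, it suffices to work on $\Omega_N$ with $N$ large. Since $\lambda=o(n)$, we have $\lambda+1\le p$. Let $|\theta|\le p$ and $|z|\le R_0:=K\rho$. The Hermite–Genocchi formula for the interpolation error of $\xi\mapsto e^{\xi z}$ gives

$$\Big|e^{-i\theta z}-\sum_{j=0}^nL_j(-i\theta)e^{\xi_jz}\Big|\le\frac{(2pR_0)^{n+1}}{(n+1)!}e^{R_0(\lambda+1)}\le(2e\kappa R_0)^{n+1}e^{R_0(\lambda+1)}\le e^{-n},$$

provided that $\kappa$ is small. The nodes are equally spaced, so

$$\sum_{j=0}^n|L_j(-i\theta)|\le\sum_{j=0}^n\frac{(2pn)^n}{j!(n-j)!}\le(4e\kappa n)^n\le n^n\le e^m.$$

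With Proposition 2, we obtain, uniformly in $|\theta|\le p$ and $|\omega|\le m$,

$$\sum_{j=0}^nL_j(-i\theta)\widehat{\mathcal G}(\xi_j,\omega)=\mathcal G(-i\theta,\omega)+O(e^{-n}).$$

By Lemma 2,

$$\widehat G(u,z)=\int_0^S\!\!\int\Lambda_u(v)\Gamma_z(x)G(v,x)\,dx\,dv+O(mp\,e^{-n}).$$

On $\mathcal F_s$, the function $G$ is bounded in $C^s([0,S]\times\mathbb R)$. When $\Lambda_u$ is built on $[0,S]$, a Taylor expansion at $(u,z)$ therefore gives

$$|\widehat G(u,z)-G(u,z)|\le Cp^{-s}.$$

When it is built on $[0,\widehat S]$, its moments on $[0,S]$ are correct up to $O(me^{-2m})$. The same bound then holds at $u=0$, where $G(0,\cdot)=\Phi(0,\cdot)$. Since $p\asymp\log N/\log\log N$, (i) follows.

(ii) Now let $p=\lceil2\log N/\log\log N\rceil$. Take a smooth nonzero function $\varpi$ supported in $(0,1)$, and set

$$\varpi_j(x)=\varpi(2px-j)-\varpi(-2px-j),\qquad0\le j<2p.$$

These functions are odd and have disjoint supports in $[-1,1]$.

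Consider the vectors $e\in[-1,1]^{2p}$ for which $\sum_je_j\varpi_j$ is orthogonal to $1,x,\dots,x^{p-1}$. They form a nonempty polytope, cut out of the cube by $p$ linear equations. An extreme point thus has at least $p$ coordinates equal to $\pm1$. For such a point, set $\phi_1=c\,p^{-s}\sum_je_j\varpi_j$. If $c$ is small, then

$$\|\phi_1\|_{C^s}\le1,\qquad\|\phi_1\|_\infty\le Cp^{-s},\qquad\|\phi_1\|^2\ge c'p^{-2s}.$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of (1) with kernels $0$ and $\phi_1$. Under $\mathbb P_0$, the $X_i(t)$ are i.i.d. Gaussian, with variance bounded away from zero. By Fourier inversion, their density $f_t$ satisfies $\|f_t^{(p)}\|_\infty\le C^pp^{p/2}$. The vanishing moments of $\phi_1$ and Taylor's formula give

$$\|\phi_1*f_t\|_\infty\le2\|f_t^{(p)}\|_\infty/p!\le C^pp^{-p/2}.$$

By Girsanov's theorem, and conditioning on $X_i(t)$,

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=\frac12\sum_{i=1}^N\int_0^T\mathbb E_0\Big(\frac1N\sum_{j\ne i}\phi_1(X_i(t)-X_j(t))\Big)^2dt\le\frac T2\big(NC^{2p}p^{-p}+\|\phi_1\|_\infty^2\big).$$

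This tends to zero, since $p\log p\sim2\log N$ and $p=o(\log N)$. By Pinsker's inequality, the two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least $1-o(1)$. For large $N$, every estimator thus has risk at least $c\|\phi_1\|^2\ge c\,p^{-2s}$ under one of the two hypotheses. □
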